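# Recovery in the Latent Multilayer Graphical Model: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilayer networks describe systems measured through several modalities. Ondrus, Cribben and Feng (2025) state that a joint low-rank matrix, including its interlayer edges, can be estimated consistently whenever each observed diagonal block has the rank of the whole. We show that this statement is false, so it has no proof at full strength. With disjoint layers, every nonzero latent matrix has a distinct counterpart that produces the same distribution of data. We then prove a corrected theorem for a minimum-distance estimator. In fixed dimension, this estimator is consistent at every identifiable parameter. Under explicit sparsity and overlap conditions, it has entrywise error of order $\sqrt{\log p/n}$ and, after thresholding, recovers the signs of the sparse components. One elementary inequality handles both the sparse + low-rank separation and the completion between layers.

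## 1 Introduction

Many systems are observed one modality at a time, with different variables and sample sizes in each. Relationships within a modality are then directly reflected in the data. Relationships between modalities must be inferred from structure that the modalities share.

Ondrus, Cribben and Feng (2025), hereafter OCF, take this structure to be a positive semidefinite low-rank matrix $L^*$. The precision matrix of each layer is a sparse matrix plus a diagonal block of $L^*$. OCF Theorem 5.1 is presented as showing that these blocks determine $L^*$ if each has the rank of $L^*$. Their main result, OCF Theorem 5.2, concludes that the multiSLICE estimator converges to $L^*$ and to the off-diagonal sparse components. OCF Theorems 5.3 and 5.4 add sign recovery and a rate.

The obstruction already appears with two layers. The matrices

$$\begin{bmatrix}L_1^*&L_{12}^*\\ L_{21}^*&L_2^*\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}L_1^*&-L_{12}^*\\ -L_{21}^*&L_2^*\end{bmatrix}\tag{1}$$

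have the same eigenvalues and the same diagonal blocks. No amount of data distinguishes them.

We therefore cannot give a simpler proof of the theorem as stated. We give a short proof of a corrected statement instead. Our contributions are as follows:

- We prove the operator invertibility that the rank condition does imply, and show that recovery of $L^*$ fails for every estimator (Theorem 1).
- We show that one estimator is consistent whenever the parameter is identifiable (Theorem 2).
- We obtain layerwise rates, sign recovery and a joint rate from a single inequality (Theorem 3). Only the joint rate needs the layers to overlap.
- We explain why the estimator must also change: minimizers of the objective printed in OCF are inconsistent even for one layer (Proposition 4).

## 2 Related methods

Earlier methods mostly treat either completion from blocks or separation of a sparse component. Table 1 compares the closest ones.

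OCF derive recovery from the isomeric condition of Liu et al. (2017). Liu et al. (2018, Section 3.2) point out that this condition does not ensure identifiability, using a $2\times2$ matrix observed on its diagonal. The orthogonal ambiguity behind (1) is also well known. Bishop and Yu (2014) remove it by aligning factors on overlapping blocks, and Vinci (2024) links factor models through shared variables. Chang et al. (2022) and Zheng and Tang (2024) prove entrywise bounds for spectral alignment. Our counterexample applies this known ambiguity to the OCF model, and our overlap condition comes from this literature.

For a single matrix, Chandrasekaran et al. (2011) and Hsu et al. (2011) separate sparse and low-rank parts by convex optimization. Chandrasekaran et al. (2012) treat the Gaussian graphical model. Netrapalli et al. (2014) analyze alternating projections through a series expansion of eigenvectors. We borrow from these works the idea that row sparsity yields a contraction in the entrywise norm. Bounding the entries of the low-rank estimate follows Agarwal et al. (2012).

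Our main inequality is a perturbation bound for the classical skeleton, or CUR, identity. Related bounds are due to Hamm and Huang (2019) and, entrywise, Shah et al. (2020). Recovering corrupted entries from a rank constraint goes back at least to Anderson and Rubin (1956). Our version needs only the *average* error in each row, which lets it serve for both separation and completion. It requires no dual certificate, eigenvector perturbation bound or alignment of factors. Part of this economy comes from analyzing a global minimizer, whereas the works in Table 1 analyze efficient algorithms.

| | Bishop and Yu (2014) | Netrapalli et al. (2014) | Chang et al. (2022) | Zheng and Tang (2024) | Theorem 3 |
|---|---|---|---|---|---|
| Separates a general sparse part | No | Yes | No | No | Yes |
| Completes from blocks | Yes | No | Yes | Yes | Yes |
| Entrywise bound | No | Yes | Yes | Yes | Yes |
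| Efficient algorithm | Yes | Yes | Yes | Yes | Not shown |

Table 1: Scope of the closest guarantees.

## 3 Preliminaries

### 3.1 Notation

For a matrix $B$, we write $\mathcal R(B)$ for its rank, $\|B\|_\infty$ for its largest absolute entry, and $\|B\|_{\rm op}$ for its spectral norm. The submatrix with rows $V$ and columns $W$ is $B_{VW}$, and an empty matrix has rank zero. For $B\succeq0$, $\lambda_r(B)$ is the $r$th largest eigenvalue, taken to be zero if $B$ has fewer than $r$ rows. A factor $H$ has rows $h_i^T$, and $H_V$ consists of the rows indexed by $V$. The standard basis vectors are $e_i$.

### 3.2 Multilayer Graph Structure

The nodes $\omega=\{1,\dots,p\}$ are covered by layers $\omega_1,\dots,\omega_l$ of sizes $p_\alpha\ge2$. The OCF model uses disjoint layers, while their theorems allow any cover. We allow any cover.

Write $L_\alpha=L_{\omega_\alpha\omega_\alpha}$ and $\Omega=\bigcup_\alpha\omega_\alpha\times\omega_\alpha$. The projection $\mathcal P_\Omega$ sets entries outside $\Omega$ to zero.

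### 3.3 Problem Setting

A parameter is a tuple $\theta=(S_1,\dots,S_l,L)$ of symmetric matrices with $L\succeq0$. Put

$$\Phi(\theta)=(S_\alpha+L_\alpha)_{\alpha=1}^l.$$

The true parameter $\theta^*$ has $\mathcal R(L^*)=r\ge1$ and $\Theta^*_\alpha:=S^*_\alpha+L^*_\alpha\succ0$. Layer $\alpha$ supplies $n_\alpha$ i.i.d. Gaussian vectors with precision matrix $\Theta_\alpha^*$, independently of the other layers. Their sample covariance, with divisor $n_\alpha-1$, is $\tilde\Sigma_\alpha$. Thus the law of the data depends on $\theta^*$ only through $\Phi(\theta^*)$.

The hypothesis of OCF Theorem 5.1 is the *rank condition*

$$\mathcal R(L^*_\alpha)=r\qquad\text{for all }\alpha.\tag{2}$$

## 4 Methodology

As in the OCF objective, we invert the sample covariance, so we assume $n_\alpha>p_\alpha$. Define

$$\hat\Theta_\alpha=\frac{n_\alpha-p_\alpha}{n_\alpha-1}\,\tilde\Sigma_\alpha^{-1},\qquad w_\alpha=\sqrt{\frac{\log p_\alpha}{n_\alpha-p_\alpha}}.$$

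Let $\mathcal C$ be a closed set of parameters that contains $\theta^*$ and on which $L$ is bounded. We use the minimum-distance estimator (in the sense of Wolfowitz, 1957)

$$\hat\theta\in\arg\min_{\theta\in\mathcal C}\ \max_\alpha\frac{\|S_\alpha+L_\alpha-\hat\Theta_\alpha\|_\infty}{w_\alpha}.\tag{3}$$

The objective is continuous with compact sublevel sets, so a minimizer exists. Ties are broken lexicographically.

Let $\eta=\max_\alpha\|\hat\Theta_\alpha-\Theta^*_\alpha\|_\infty/w_\alpha$, which is the value of the objective at $\theta^*$. Minimality and the triangle inequality give

$$\|\hat S_\alpha+\hat L_\alpha-\Theta^*_\alpha\|_\infty\le2\eta w_\alpha\qquad\text{for all }\alpha.\tag{4}$$

Our proofs use only (4) and the fact that $\hat\theta\in\mathcal C$.

For explicit rates we take $\mathcal C=\mathcal C(r,b,d)$, defined by three constraints:

- $\mathcal R(L)\le r$;
- $L_{ii}\le b$ for all $i$;
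- each row of $S_\alpha$ has at most $d_\alpha$ nonzero entries, counting the diagonal.

## 5 Theoretical analysis

We first determine what the rank condition implies, and then turn to consistency and rates. All proofs are in the Supplementary Materials below.

Let $U$ be an orthonormal basis for the column space of $L^*$, and put $\mathcal P_U(X)=UU^TX$.

**Theorem 1 (Scope of the rank condition).** *Assume (2).*

*(a) The operator $\mathcal P_U\mathcal P_\Omega\mathcal P_U$ is invertible on the range of $\mathcal P_U$. The same holds with $X\mapsto XUU^T$ in place of $\mathcal P_U$.*

*(b) Suppose the layers split into two nonempty groups, with unions $V$ and $W$, such that $\mathcal R(L^*_{V\cap W,V\cap W})<r$. This always holds for $l\ge2$ disjoint layers. Then there is a rank-$r$ matrix $L'\succeq0$ with $L'\ne L^*$ and $\mathcal P_\Omega(L')=\mathcal P_\Omega(L^*)$. With the sparse components held fixed, every estimator $\check L$ satisfies, at all sample sizes,*

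$$\max_{L\in\{L^*,L'\}}\mathbb P_L\Big(\|\check L-L\|_\infty\ge\tfrac12\|L'-L^*\|_\infty\Big)\ge\tfrac12.$$

Part (a) is OCF Theorem 5.1 if "invertible" is read as in their Remark 3. It gives recovery when the column space of $L^*$ is *already known*. Part (b) refutes recovery from the blocks alone, and with it OCF Theorem 5.2.

**Remark 1.** We have worked from the main text of OCF and have not seen their supplement. The main text describes the further assumptions as sub-Gaussianity, suitable regularization, and eigenvalue bounds on $S_\alpha^*$ and $L_\alpha^*$. No layerwise assumption can exclude our example, because the two parameters agree in every layer. For disjoint layers, $L'$ is a sign change as in (1), so it also has the spectrum and coherence of $L^*$.

The next result gives the exact condition for consistency.

**Theorem 2 (Joint consistency).** *Fix the dimensions and $\mathcal C$, and let $\min_\alpha n_\alpha\to\infty$. If $\theta^*$ is the only solution in $\mathcal C$ of $\Phi(\theta)=\Phi(\theta^*)$, then*

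$$\hat L\xrightarrow{P}L^*\qquad\text{and}\qquad\hat S_\alpha\xrightarrow{P}S^*_\alpha\quad\text{for all }\alpha.$$

*Otherwise, no estimator of $L$ is consistent at all of the solutions.*

To obtain checkable conditions, we quantify (2). Call a nonempty set $A\subseteq\omega$ a *$K$-anchor* if

$$\lambda_r(L^*_{AA})\ge b|A|/K.$$

Any set with $\mathcal R(L^*_{AA})=r$ is a $K$-anchor for some $K>0$. When $L^*_{ii}\le b$, taking traces shows that $K\ge r\ge1$.

**Theorem 3 (Rates and model selection).** *Let $\theta^*\in\mathcal C=\mathcal C(r,b,d)$ and $\tau>2$. Suppose that each $\omega_\alpha$ is a $K$-anchor, and that*

$$d_\alpha\le\frac{p_\alpha}{20K},\qquad \max_i(\Theta^*_\alpha)_{ii}\le M,\qquad n_\alpha-p_\alpha\ge16\tau\log p_\alpha.$$

*Put $\delta_\alpha=4M\sqrt\tau\,w_\alpha$. With probability at least $1-2\sum_\alpha p_\alpha^{2-\tau}$, all of the following hold.*

*(a) In every layer,*

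$$\|\hat L_\alpha-L^*_\alpha\|_\infty\le20K\delta_\alpha,\qquad\|\hat S_\alpha-S^*_\alpha\|_\infty\le22K\delta_\alpha.$$

*(b) Let $t_\alpha\ge22K\delta_\alpha$, and suppose every nonzero entry of $S_\alpha^*$ exceeds $2t_\alpha$ in absolute value. Setting to zero the entries of $\hat S_\alpha$ of absolute value at most $t_\alpha$ gives exactly the sign pattern of $S^*_\alpha$.*

*(c) Join two layers when their intersection contains a $K_0$-anchor. If the resulting graph is connected, then*

$$\|\hat L-L^*\|_\infty\le20K\,(5K_0)^{\lceil\log_2l\rceil}\max_\alpha\delta_\alpha.$$

**Remark 2.** Parts (a) and (b) apply to disjoint layers. If $n_\alpha\ge2p_\alpha$, part (c) gives

$$\|\hat L-L^*\|_\infty\le C\max_\alpha\sqrt{\frac{\log p_\alpha}{n_\alpha}},$$

where $C$ depends only on $K,K_0,M,\tau$ and $l$. This is the rate in OCF Theorem 5.4. That theorem assumes that interlayer errors have the order of intralayer errors, whereas here this is deduced from overlap.

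**Remark 3.** Neither structural hypothesis can simply be dropped. For two layers, the condition in (c) holds for some $K_0$ exactly when the shared block has rank $r$, and Theorem 1(b) shows that this is necessary. For more layers we claim only sufficiency.

The sparsity bound is sharp up to its constant, by an example in Netrapalli et al. (2014). Take one layer, and let $L^*$ be block diagonal with $r$ blocks of size $p/r$ whose entries all equal $b$. Then $K=r$. For $d=p/K$, both $(I,L^*)$ and $(I+L^*/2,\,L^*/2)$ lie in $\mathcal C(r,b,d)$, and they have the same precision matrix.

Finally, we explain why we replaced the estimator. With $T_\alpha=\tilde\Sigma_\alpha^{-1}$, the objective in equation (2) of OCF is

$$F=\sum_\alpha\Big[-\log\det S_\alpha+\operatorname{tr}\big((T_\alpha-L_\alpha)^{-1}S_\alpha\big)+\rho\|S_\alpha\|_1+\|\tilde\Sigma_\alpha(S_\alpha+L_\alpha)-I\|_F^2\Big].$$

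We consider it on the domain $\mathcal R(L)=r$, $S_\alpha\succ0$, $T_\alpha-L_\alpha\succ0$, with or without the constraint $L\succeq0$.

**Proposition 4 (Inconsistency of the printed objective).** *Fix the dimensions, and assume (2) and $S_\alpha^*\succ0$ for all $\alpha$. Let $\min_\alpha n_\alpha\to\infty$ and $\rho\to0$. No sequence of global minimizers of $F$ has $L_\alpha\xrightarrow{P}L_\alpha^*$ for all $\alpha$.*

## 6 An example from the simulation design

One might hope to remove the ambiguity in (1) by requiring nonnegative edge weights. The simulation design of OCF shows that this is not enough. There $L^*=\beta ZZ^T$, where the rows of $Z$ are independent, uniformly chosen standard basis vectors of $\mathbb R^r$, drawn independently of the sparse components.

Take two disjoint layers and $r=2$, and exchange the two columns of $Z$ within the second layer. This preserves the law of $Z$. It also preserves both diagonal blocks, and hence the conditional law of the data. However, it replaces every interlayer entry $L^*_{ij}\in\{0,\beta\}$ by $\beta-L^*_{ij}$.

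Given the data, each interlayer edge is therefore present with probability exactly $1/2$, at every sample size.

## 7 Discussion

With disjoint, independently sampled layers, the model supports estimation of the sparse graphs and the diagonal latent blocks. It does not identify the interlayer blocks. Those require further information, such as shared nodes.

The corrected theorem has three limitations. First, (3) is nonconvex, and we give no efficient algorithm for it. Second, Theorem 3 takes $r$, $b$ and $d_\alpha$ as inputs, and its hypotheses differ from those of OCF. Third, the probability bound uses Gaussian data with $n_\alpha>p_\alpha$. Any other entrywise-accurate precision estimate could replace $\hat\Theta_\alpha$, since the rest of the proof is deterministic.

We have not rerun the OCF experiments. Proposition 4 concerns their printed objective only, while Theorem 1(b) applies to any implementation.

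## Supplementary Materials

### A.1 Two lemmas

**Lemma A (Anchor inequality).** *Let $B,\hat B\succeq0$ be matrices of the same size, with rank at most $r$ and diagonal entries at most $b$, where $b>0$. Let $A$ be a set of $a\ge1$ indices with $\lambda_r(B_{AA})\ge ba/K$, where $K>0$. Then $\Delta=\hat B-B$ satisfies*

$$\|\Delta\|_\infty\le5K\varepsilon,\qquad\text{where}\quad\varepsilon=\max_i\frac1a\sum_{k\in A}|\Delta_{ik}|.$$

*Proof.* Write $B=HH^T$ and $\hat B=GG^T$, where $H$ and $G$ have $r$ columns. All their rows have squared length at most $b$. If $\varepsilon>b/(2K)$, then $\|\Delta\|_\infty\le2b<4K\varepsilon$ and we are done. So assume $\varepsilon\le b/(2K)$.

The spectral norm of a symmetric matrix is at most its largest absolute row sum, so $\|\Delta_{AA}\|_{\rm op}\le a\varepsilon$. Weyl's inequality gives $\lambda_r(\hat B_{AA})\ge ba/K-a\varepsilon\ge ba/(2K)$. Hence

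$$H_A^TH_A\succeq\frac{ba}{K}I,\qquad G_A^TG_A\succeq\frac{ba}{2K}I.$$

Fix $i$ and $j$. Define the following vectors on $A$, and extend them by zero:

$$x=H_A(H_A^TH_A)^{-1}h_i,\qquad y=G_A(G_A^TG_A)^{-1}g_j.$$

For $k\in A$ we have $x_k=h_k^T(H_A^TH_A)^{-1}h_i$, and also $\|x\|_2^2=h_i^T(H_A^TH_A)^{-1}h_i$. The same formulas hold for $y$, so

$$\|x\|_\infty,\ \|x\|_2^2\le K/a,\qquad\|y\|_\infty,\ \|y\|_2^2\le2K/a.$$

By construction, $H^T(e_i-x)=0$ and $G^T(e_j-y)=0$. Therefore

$$(e_i-x)^T(GG^T-HH^T)(e_j-y)=0.$$

Expanding this identity gives

$$|\Delta_{ij}|\le|x^T\Delta e_j|+|e_i^T\Delta y|+|x^T\Delta y|\le K\varepsilon+2K\varepsilon+\sqrt2K\varepsilon\le5K\varepsilon.$$

The first two terms use the row sums over $A$ and the symmetry of $\Delta$. The third uses $\|\Delta_{AA}\|_{\rm op}\le a\varepsilon$. ∎

The second lemma is a routine concentration bound. It uses two classical facts.

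1. If $W$ is a $q\times q$ Wishart matrix with $m\ge q$ degrees of freedom and scale $\Sigma\succ0$, then $v^T\Sigma^{-1}v/v^TW^{-1}v\sim\chi^2_{m-q+1}$ for each fixed $v\ne0$ (Muirhead, 1982, Theorem 3.2.12).
2. If $Y\sim\chi^2_\nu$ and $s>0$, then $1-2s\le Y/\nu\le1+2s+2s^2$ with probability at least $1-2e^{-\nu s^2}$ (Laurent and Massart, 2000, Lemma 1).

**Lemma B (Sample precision).** *Suppose $\max_i(\Theta_\alpha^*)_{ii}\le M$ and $n_\alpha-p_\alpha\ge16\tau\log p_\alpha$ for all $\alpha$. Then $\eta\le4M\sqrt\tau$ with probability at least $1-2\sum_\alpha p_\alpha^{2-\tau}$.*

*Proof.* Fix a layer and drop its subscript. Put $\nu=n-p$ and $s=\sqrt\tau\,w\le1/4$. The matrix $(n-1)\tilde\Sigma$ is Wishart with $n-1$ degrees of freedom. By fact 1, $v^T\hat\Theta v/v^T\Theta^*v$ has the law of $\nu/Y$ with $Y\sim\chi^2_\nu$.

On the event in fact 2,

$$|\nu/Y-1|\le\max\Big\{\frac{2s}{1-2s},\ 2s+2s^2\Big\}\le4s.$$

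Let $E=\hat\Theta-\Theta^*$, and take a union bound over the $p^2$ vectors $e_i$ and $e_i\pm e_j$ with $i<j$. With probability at least $1-2p^{2-\tau}$, each of them satisfies $|v^TEv|\le4s\,v^T\Theta^*v$. Then $|E_{ii}|\le4sM$, and

$$|E_{ij}|=\tfrac14\big|(e_i+e_j)^TE(e_i+e_j)-(e_i-e_j)^TE(e_i-e_j)\big|\le2s(\Theta^*_{ii}+\Theta^*_{jj})\le4sM.$$

A union bound over the layers finishes the proof. ∎

### A.2 Proof of Theorem 1

Write $L^*=HH^T$ with $H\in\mathbb R^{p\times r}$. By (2), every $H_{\omega_\alpha}$ has full column rank.

(a) An element of the range of $\mathcal P_U$ has the form $X=HY$. If $\mathcal P_U\mathcal P_\Omega X=0$, then

$$0=\langle X,\mathcal P_U\mathcal P_\Omega X\rangle=\|\mathcal P_\Omega X\|_F^2.$$

Each index $j$ lies in some $\omega_\alpha$, so $H_{\omega_\alpha}Ye_j=0$ and hence $Ye_j=0$. The operator is therefore injective, and so invertible. Transposition gives the second statement.

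(b) Let $\Pi$ be the orthogonal projection of $\mathbb R^r$ onto $\{h_k:k\in V\cap W\}^\perp$. By hypothesis, $\Pi\ne0$. Define

$$h_i'=(I-2\Pi)h_i\quad(i\in V),\qquad h_i'=h_i\quad(i\in W).$$

The two definitions agree on $V\cap W$. Put $L'=H'H'^T$.

The matrix $I-2\Pi$ is orthogonal, and each layer lies in $V$ or in $W$. Thus $L'_\alpha=L^*_\alpha$ for all $\alpha$, which also forces $\mathcal R(L')=r$. On the other hand,

$$(L'-L^*)_{VW}=-2H_V\Pi H_W^T\ne0,$$

because $H_V$ and $H_W$ have full column rank. For disjoint layers $\Pi=I$, which is the sign change in (1).

The data have the same law under $L^*$ and $L'$. Put $g=\frac12\|L'-L^*\|_\infty$. The events $\{\|\check L-L^*\|_\infty<g\}$ and $\{\|\check L-L'\|_\infty<g\}$ are disjoint, so one of them has probability at most $1/2$ under this common law. ∎

### A.3 Proof of Theorem 2

Lemma B applies to every fixed $\tau$ once the samples are large, so $\eta=O_P(1)$. Since $w_\alpha\to0$, inequality (4) gives $\Phi(\hat\theta)\xrightarrow{P}\Phi(\theta^*)$.

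Suppose the solution is unique, and take any sequence $\theta_k\in\mathcal C$ with $\Phi(\theta_k)\to\Phi(\theta^*)$. Its latent components are bounded, so its sparse components are bounded too. Every limit point lies in $\mathcal C$ and solves $\Phi(\theta)=\Phi(\theta^*)$. Hence $\theta_k\to\theta^*$.

It follows that for each $\epsilon>0$ there is $\gamma>0$ such that $\theta\in\mathcal C$ and $\|\Phi(\theta)-\Phi(\theta^*)\|_\infty<\gamma$ imply $\|\theta-\theta^*\|_\infty<\epsilon$. Thus $\hat\theta\xrightarrow{P}\theta^*$.

If there is a second solution, its latent matrix differs from $L^*$, because $L$ determines $S_\alpha=\Theta^*_\alpha-L_\alpha$. The last paragraph of Section A.2 then applies. ∎

### A.4 Proof of Theorem 3

We work on the event of Lemma B. By (4),

$$\|(\hat S_\alpha-S^*_\alpha)+(\hat L_\alpha-L^*_\alpha)\|_\infty\le2\delta_\alpha.\tag{5}$$

(a) Put $\Delta=\hat L_\alpha-L^*_\alpha$. Each row of $\hat S_\alpha-S^*_\alpha$ has at most $2d_\alpha$ nonzero entries. At all other positions, (5) gives $|\Delta_{ik}|\le2\delta_\alpha$. Lemma A with $A=\omega_\alpha$ therefore yields

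$$\|\Delta\|_\infty\le5K\Big(2\delta_\alpha+\frac{2d_\alpha}{p_\alpha}\|\Delta\|_\infty\Big)\le10K\delta_\alpha+\tfrac12\|\Delta\|_\infty.$$

So $\|\Delta\|_\infty\le20K\delta_\alpha$. By (5) and $K\ge1$, we also have $\|\hat S_\alpha-S^*_\alpha\|_\infty\le22K\delta_\alpha$.

(b) By (a), a zero entry has an estimate of absolute value at most $t_\alpha$. A nonzero entry has an estimate of the same sign and of absolute value greater than $t_\alpha$.

(c) Write $\operatorname{err}(V)=\|(\hat L-L^*)_{VV}\|_\infty$. Suppose $V\cap W$ contains a $K_0$-anchor $A$. Every pair in $(V\cup W)\times A$ lies in $V\times V$ or in $W\times W$. Lemma A, applied on $V\cup W$, gives

$$\operatorname{err}(V\cup W)\le5K_0\max\{\operatorname{err}(V),\operatorname{err}(W)\}.\tag{6}$$

We claim that the union of a path of at most $2^k$ layers has error at most $(5K_0)^k\max_\alpha\operatorname{err}(\omega_\alpha)$. This is immediate for a single layer. A longer path splits into two consecutive paths of at most $2^{k-1}$ layers each. Their unions share the anchor of the edge joining them, so (6) proves the claim by induction.

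Any two nodes lie in the union of a path of at most $l$ layers. Take $k=\lceil\log_2l\rceil$ and apply (a). ∎

### A.5 Proof of Proposition 4

Let $P,S\succ0$ be $q\times q$ matrices. Applying $\lambda-\log\lambda\ge1$ to the eigenvalues of $P^{-1/2}SP^{-1/2}$ gives

$$-\log\det S+\operatorname{tr}(P^{-1}S)\ge q-\log\det P.$$

By the law of large numbers, $T_\alpha\xrightarrow{P}\Theta^*_\alpha$. Suppose that a sequence of minimizers has $L_\alpha\xrightarrow{P}L^*_\alpha$ for all $\alpha$. Then $T_\alpha-L_\alpha\xrightarrow{P}S^*_\alpha$. The last two terms in each summand of $F$ are nonnegative, so

$$\min F\ge\sum_\alpha\big(p_\alpha-\log\det S^*_\alpha\big)-o_P(1).$$

Now consider $L=L^*/2$ and $S_\alpha=T_\alpha-L^*_\alpha/2$. This point is feasible with probability tending to one. Its Frobenius term vanishes and its penalty tends to zero, so its objective value converges in probability to

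$$\sum_\alpha\big(p_\alpha-\log\det(S^*_\alpha+L^*_\alpha/2)\big).$$

Each $L^*_\alpha$ is positive semidefinite and nonzero, so $\det(S^*_\alpha+L^*_\alpha/2)>\det S^*_\alpha$. This contradicts the lower bound on $\min F$. ∎
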